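# Minimax Rates Beyond Parameter Counting for Noisy Sparse Nonnegative Tucker Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Ng studied the completion of noisy tensors that have a bounded nonnegative core and sparse bounded nonnegative factors. They gave an error bound proportional to the number of parameters, and a minimax lower bound that matches it when the sample is large. We determine the minimax risk of their class, up to logarithmic factors, for all sizes, ranks, sparsity levels, amplitudes and sample sizes $m$ up to half of the entries. The result holds for Gaussian and Laplace noise of any level. It extends to an arbitrary cap on the entries when the noise level is at least the cap. Between the trivial and parametric regimes, the risk has phases of order $m^{-1/2}$ and $m^{-2/3}$, in which both earlier bounds can be loose by polynomial factors. For example, take $n\times\cdots\times n$ tensors of order $d$ with dense factors of rank $r$, scaled so that the largest possible entry and the noise level are one. For $m\ge n$ the rate is
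$$\min\{(n/m)^{2/3},\,nr/m\}+\min\{m^{-1/2},\,r^d/m\},$$
and this also holds for Poisson observations. The upper bounds use a variance-reduced version of Maurey's sampling argument. The lower bounds use products of Hadamard designs.

## 1 Introduction

Nonnegative Tucker decomposition (NTD) represents a multiway array by a nonnegative core and one nonnegative factor matrix per mode. When entries are noisy or missing, one usually bounds the amplitudes of the core and the factors and asks the factors to be sparse. The basic statistical question is how accurately such a tensor can be recovered from $m$ entries.

Most answers count parameters. Soni et al. [2] analyzed penalized likelihood for matrices with a sparse factor, and Sambasivan and Haupt [3] proved lower bounds for that model. Chen et al. [4] recently gave error bounds under general noise for group-sparse CP decomposition. Xia et al. [5] obtained near-optimal rates for incoherent tensors of low Tucker rank.

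The closest work is that of Zhang and Ng [1]. Suppose that the core has size $r_1\times\cdots\times r_d$ and entries in $[0,1]$, and that the $i$th factor has $n_i$ rows and at most $s_i$ nonzero entries, all in $[0,a_i]$. For entries of order at most $c$ and Gaussian noise of variance $\sigma^2$, their upper and lower bounds are, apart from constants and a logarithm,
$$
(\sigma^2+c^2)\frac{\prod_i r_i+\sum_i s_i}{m}
\quad\text{and}\quad
\min\Big\{\prod_i a_i^2\min\{1,s_i/n_i\},\ \sigma^2\frac{\prod_i r_i+\sum_i s_i}{m}\Big\}.\tag{1}
$$
The lower bound never exceeds $\prod_i a_i^2$, although entries in the class can be as large as $\prod_i a_ir_i$. This larger scale is typical: it is the order of the mean entry for a random core and random factors with a fixed fraction of nonzeros, as in the synthetic experiments of [1]. When the ranks grow, (1) therefore leaves the risk undetermined over a polynomially wide range.

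Bounds that do not involve the rank are known for other classes. Ghadermarzy et al. [6] and Bugg et al. [7] obtained the rate $\sqrt{n/m}$ on convex hulls of bounded rank-one tensors, which contain the class of [1] after scaling. For matrices in a Schatten-$q$ ball the rate is $(n/m)^{1-q/2}$ up to logarithms [8, 9]. Lee and Wang [10] treated high-rank tensors generated by analytic latent functions. To our knowledge, none of the existing results determines the risk of the class in [1].

In this paper we determine that risk. Table 1 compares the bounds in the simplest case.

**Table 1.** Mean squared error for $n_i=n$, $r_i=r$, $s_i=nr$, $a_i=1/r$, $c=\sigma=1$ and $m\ge n$, omitting logarithms.

| Source | Type of bound | Order |
|---|---|---|
| Zhang and Ng [1] | upper | $(r^d+nr)/m$ |
| Zhang and Ng [1] | lower | $\min\{r^{-2d},(r^d+nr)/m\}$ |
| Convex hulls [6, 7] | upper | $\sqrt{n/m}$ |
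| This paper | upper and lower | $\min\{(n/m)^{2/3},nr/m\}+\min\{m^{-1/2},r^d/m\}$ |

Our contributions are the following.

(1) We bound the covering numbers of the sparse NTD class at every scale. This gives an error bound for Gaussian, Laplace and Poisson observations that never has larger order than the one in [1] and is often polynomially smaller.

(2) We prove lower bounds for Gaussian and Laplace noise in every phase, with unequal mode sizes and any cap $c$ on the entries. They match the error bound up to one logarithm when $\sigma\ge c$. For the uncapped class of [1], we determine the risk at every noise level.

(3) We show that the loss in [1] is not only in the analysis. In the setting of Table 1, their penalized estimator has constant error for $m\le nr/4$, whereas $m\gg n\log n$ observations suffice for consistency.

Section 2 collects preliminaries, and Section 3 defines the model and the rate. Sections 4 and 5 state the upper and lower bounds. Section 6 describes the resulting phases, and Section 7 concludes. The proofs are in the appendices.

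## 2 Preliminaries

### 2.1 Notation

The order $d\ge3$ is fixed. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $d$. We write $[n]=\{1,\dots,n\}$, $N=n_1\cdots n_d$, and $\mathcal X(\mathbf x)$ for the entry of a tensor at $\mathbf x=(x_1,\dots,x_d)$. We use the **normalized** norm
$$\|\mathcal X\|^2=N^{-1}\|\mathcal X\|_F^2,$$
and we put $\|\mathcal X\|_\Omega^2=\sum_{\mathbf x\in\Omega}\mathcal X(\mathbf x)^2$ for a set $\Omega$ of indices. The largest absolute entry is $\|\cdot\|_\infty$, and the number of nonzero entries is $\|\cdot\|_0$. The Euclidean norm of a vector is $|\cdot|$, and $\mathbf 1_u$ is the all-ones column of length $u$.

### 2.2 Multilinear Operators

Let $\mathcal X=\mathcal C\times_1A_1\cdots\times_dA_d$ with $A_i\in[0,a_i]^{n_i\times r_i}$, and let $\mathcal X_{(i)}$ be its mode-$i$ unfolding. Denote the $j$th column of $A_i/a_i$ by $\mathbf u_{i,j}$. Then
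$$
\mathcal X=b\,\mathbb E\,\mathcal F(\mathbf j),\qquad \mathcal F(\mathbf j)=\mathcal C(\mathbf j)\,\mathbf u_{1,j_1}\otimes\cdots\otimes\mathbf u_{d,j_d},\qquad b=\prod_{i=1}^d a_ir_i,\tag{2}
$$
where $\mathbf j$ is uniform on $[r_1]\times\cdots\times[r_d]$.

### 2.3 Kullback–Leibler Divergence and Two Inequalities

Let $K(P\|Q)$ be the Kullback–Leibler divergence. For Gaussian or Laplace laws with scale $\sigma$ and centers $x,y$, it is at most $(x-y)^2/(2\sigma^2)$. For Poisson laws with means $x$ and $y>0$, it is at most $(x-y)^2/y$.

We use Fano's inequality in the following form [11]: for every event $E$ with $Q(E)<1$,
$$P(E)\le\frac{K(P\|Q)+\log2}{\log(1/Q(E))}.\tag{3}$$
We also use Šidák's inequality [12]: a centered Gaussian vector $(\zeta_l)$ satisfies $\mathbb P(\max_l|\zeta_l|\le t)\ge\prod_l\mathbb P(|\zeta_l|\le t)$.

## 3 Sparse NTD and Its Minimax Risk

Throughout, $n_i\ge2$, $1\le r_i\le n_i$, $r_i\le s_i\le n_ir_i$ and $r_i\le\prod_{k\ne i}r_k$. The last condition holds for every Tucker rank, and it implies $s_i\le N$. The class in the minimax problem of [1] is
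$$
\mathfrak L=\big\{\mathcal C\times_1A_1\cdots\times_dA_d:\ \mathcal C\in[0,1]^{r_1\times\cdots\times r_d},\ A_i\in[0,a_i]^{n_i\times r_i},\ \|A_i\|_0\le s_i\big\}.
$$
The upper bounds of [1] also cap the entries. For $0<c\le b$ we therefore put $\mathfrak L_c=\{\mathcal X\in\mathfrak L:\|\mathcal X\|_\infty\le c\}$. By (2), $\mathfrak L_b=\mathfrak L$.

Let $1\le m\le N$. Each index belongs to $\Omega$ independently with probability $p=m/N$. For $\mathbf x\in\Omega$ we observe independent variables $\mathcal Y(\mathbf x)$ with mean $\mathcal X^*(\mathbf x)$, under one of three models:

- additive Gaussian noise with variance $\sigma^2>0$;
- additive Laplace noise with density $e^{-|y|/\sigma}/(2\sigma)$;
- Poisson observations, for which we set $\sigma^2:=c$.

The minimax risk is
$$\mathfrak R_c=\inf_{\widehat{\mathcal X}}\sup_{\mathcal X^*\in\mathfrak L_c}\mathbb E\|\widehat{\mathcal X}-\mathcal X^*\|^2.$$

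The rate depends on $q_i=s_i/r_i$, the number of nonzeros available per column of $A_i$, and on $\bar n_i=\min\{n_i,s_i\}$, the largest possible number of nonzero rows. Put
$$
s_0=\prod_ir_i,\quad \rho=\frac{\prod_iq_i}{N},\quad \Delta=\frac{\prod_i\bar n_i}{N},\quad \mu=\min\{b\rho,c\Delta\},\quad \theta_i=b\rho\min\{bq_i,c\bar n_i\}.
$$
The entries of $\mathcal X\in\mathfrak L_c$ sum to at most $\prod_ia_is_i=Nb\rho$, and at most $N\Delta$ of them are nonzero. Hence the mean entry is at most $\mu$, and $\|\mathcal X\|^2\le c\mu$.

For $v>0$ define $\Phi(v)=\sum_{i=0}^d\Phi_i(v)$, where
$$
\begin{aligned}
\Phi_0(v)&=\min\big\{c\mu,\ (b\mu v)^{1/2},\ s_0v\big\},\\
\Phi_i(v)&=\min\big\{c\mu,\ (\theta_iv)^{1/2},\ (b\mu q_i\bar n_i)^{1/3}v^{2/3},\ s_iv\big\},\qquad i\in[d].
\end{aligned}\tag{4}
$$
The term $\Phi_0$ comes from the core and $\Phi_i$ from the $i$th factor. In each minimum, the first entry bounds the error of the zero estimator and the last is the parameter count. We will show that the risk is essentially $\Phi(\sigma^2/m)$.

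The rate comes from balancing approximation error against dimension. For $0<D\le s_i$ put
$$
w_0(D)=\min\Big\{c\mu,\frac{b\mu}{D}\Big\},\qquad w_i(D)=\min\Big\{c\mu,\frac{\theta_i}{D},\frac{b\mu q_i\bar n_i}{D^2}\Big\},\quad i\in[d].
$$
Set $w_i(D)=0$ for $D>s_i$, and let $w=\sum_{i=0}^dw_i$. Comparing the minima term by term gives
$$w_i(D)\ge vD\iff vD\le\Phi_i(v),\qquad i=0,\dots,d.\tag{5}$$

## 4 Error Bounds

Let $\ell=\log(Nb/c)$. The first theorem says that about $D$ numbers describe any tensor of the class with squared error $w(D)$.

**Theorem 4.1.** *For every $D>0$ there is a finite set $\mathfrak N_D\subseteq\mathfrak L_c$ with $\log|\mathfrak N_D|\lesssim D\ell$ such that*
$$\min_{\mathcal Z\in\mathfrak N_D}\|\mathcal X-\mathcal Z\|^2\lesssim w(D)+Dc^2/N^2\qquad\text{for all }\mathcal X\in\mathfrak L_c.$$

**Remark 4.1.** The proof samples columns in (2), following Maurey [13], and expands the error by Hoeffding's decomposition [14]. The core is then thinned as in an incomplete U-statistic [15]. These steps give squared errors of order $1/D$. To reach $1/D^2$ for the factors, we cancel the first-order terms of the expansion with a few rank-one tensors, each of which has only one new factor column.

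For $v>0$, let $\widehat{\mathcal X}_v$ minimize $\|\mathcal Y-\mathcal X\|_\Omega$ over $\mathcal X\in\mathfrak N_D$, where $D=2\Phi(v)/v$. This estimator has a sparse NTD obeying all the constraints of the model.

### 4.1 Gaussian, Laplace and Poisson Observations

**Theorem 4.2.** *Under each of the three observation models, with $v=(\sigma^2+c^2)/m$,*
$$\sup_{\mathcal X^*\in\mathfrak L_c}\mathbb E\|\widehat{\mathcal X}_v-\mathcal X^*\|^2\lesssim\ell\,\Phi\Big(\frac{\sigma^2+c^2}{m}\Big).$$

**Remark 4.2.** Keeping only the last entry of each minimum in (4) recovers the upper bound in (1). Unlike the Poisson bound of [1], Theorem 4.2 needs no positive lower bound on the intensities.

**Remark 4.3.** For dense matrices, the exponent $2/3$ can be anticipated from [8, 9], because a product of three Hilbert–Schmidt operators lies in the Schatten class of index $2/3$. Applied to the best matricization of a tensor, that argument gives only $(n^{\lceil d/2\rceil}/m)^{2/3}$.

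### 4.2 Small Noise

For the uncapped class, the cost of the missing entries can be separated from the cost of the noise. Let $q=\max_iq_i$.

**Theorem 4.3.** *Let $c=b$, and let the noise be Gaussian or Laplace. With $v=\sigma^2/m$,*
$$\sup_{\mathcal X^*\in\mathfrak L}\mathbb E\|\widehat{\mathcal X}_v-\mathcal X^*\|^2\lesssim\Big(\Phi\Big(\frac{\sigma^2}{m}\Big)+\frac{b^2q}{m}\Big)\log^3N.$$

As $\sigma\to0$, only $b^2q/m$ remains. It counts the nonzeros of a single factor column, in place of all $s_0+\sum_{i\ge1}s_i$ parameters.

## 5 Minimax Lower Bounds

**Theorem 5.1.** *For Gaussian or Laplace noise and every $0<c\le b$,*
$$\mathfrak R_c\gtrsim\Phi(\sigma^2/m).$$
*The same bound holds for Poisson observations when $s_i=n_ir_i$ for all $i\in[d]$.*

**Remark 5.1.** If $c\le\prod_ia_i$, substitution shows that $\mu=c\Delta$ and $w_i(D)=c\mu$ for all $D\le s_i$. Then $\Phi(v)\asymp\min\{c^2\Delta,\,v\sum_{i=0}^ds_i\}$. So the lower bound in (1) is the rate of the subclass with cap $\prod_ia_i$. The packings of [1] stack identity matrices, so that each entry of the tensor is a single product. Ours use Hadamard designs, in which many products overlap but remain distinguishable.

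**Theorem 5.2.** *For $m\le N/2$ and any of the observation models, $\mathfrak R_b\gtrsim b^2\min\{\rho,\,q/m\}$.*

The estimator $\mathcal X^\lambda$ of [1] minimizes the negative log-likelihood plus $\sum_i\lambda_i\|A_i\|_0$ over a grid of bounded decompositions that includes zero factors. For Gaussian noise, the prescribed parameters satisfy $\lambda_i\ge1+c^2/\sigma^2$.

**Proposition 5.1.** *Let the noise be Gaussian, and let $c=b$, $s_i=n_ir_i$ and $\lambda_i\ge1+b^2/\sigma^2$. If every entry of $\mathcal X^*$ is $b/2$ and $m\le\frac14\max_in_ir_i$, then $\mathbb E\|\mathcal X^\lambda-\mathcal X^*\|^2\ge b^2/16$.*

## 6 Phases of the Minimax Risk

The theorems above, the inequality $\Phi(2v)\le2\Phi(v)$ and the trivial bound $\mathfrak R_b\le b^2\rho$ give the main result.

**Corollary 6.1.** *Let the noise be Gaussian or Laplace.*

*(i) For every $0<c\le b$ and $\sigma\ge c$,*
$$\Phi(\sigma^2/m)\lesssim\mathfrak R_c\lesssim\ell\,\Phi(\sigma^2/m).$$

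*(ii) For $c=b$, every $\sigma>0$ and $m\le N/2$, the risk $\mathfrak R_b$ is within a factor $O(\log^3N)$ of*
$$\Phi(\sigma^2/m)+b^2\min\{\rho,\,q/m\}.$$

As an example, allow $k$ nonzeros per row on average, each of size at most $1/k$. Substituting in (4) gives the next statement.

**Corollary 6.2.** *Let $n_i=n$, $r_i=r$, $s_i=kn$ and $a_i=1/k$, where $1\le k\le r$, and let $c=\sigma=1$. For Gaussian or Laplace noise, $\mathfrak R_c$ is within a factor $O(\log n)$ of*
$$
\min\Big\{1,\sqrt{\frac{(r/k)^d}{m}},\frac{r^d}{m}\Big\}+\min\Big\{1,\sqrt{\frac nm},\Big(\frac rk\Big)^{\frac{d-1}3}\Big(\frac nm\Big)^{\frac23},\frac{kn}{m}\Big\}.
$$
*For $k=r$ this also holds for Poisson observations.*

**Remark 6.1.** Up to a logarithm, consistency begins at $m\approx n+(r/k)^d$. This can be far below the parameter count $r^d+dkn$. If $(r/k)^{d-1}<k$, the second minimum passes through all four phases, with transitions at $m=n$, $m=n(r/k)^{2(d-1)}$ and $m=nk^3(k/r)^{d-1}$.

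**Remark 6.2.** For $k=r$ we obtain the last row of Table 1. The factor term is parametric only for $m\ge nr^3$, and the core term only for $m\ge r^{2d}$. The worst rate over all $r\le n$ is $(n/m)^{2/3}+m^{-1/2}$, which is independent of $n$ once $m\ge n^4$.

For instance, let $d=3$, $r=\sqrt n$ and $m=n^{3/2}$. The two bounds of [1] have orders $1$ and $n^{-3}$, and the convex hull bound has order $n^{-1/4}$. The minimax risk is $n^{-1/3}$ up to a logarithm.

## 7 Conclusions and Future Work

We have determined, up to logarithms, how far the bounds of [1] can be improved on their own class. Parameter counting gives the correct rate for small caps and for large samples. Elsewhere, the amplitude constraints reduce the effective dimension and produce phases of order $m^{-1/2}$ and $m^{-2/3}$.

Our bounds need not match when $\sigma\ll c\ll b$, and the Poisson lower bound of Theorem 5.1 is proved only for dense factors. We have not optimized the logarithms or the dependence on $d$. Our estimator searches a finite net and uses the model parameters, and we make no claim about its running time. It would be useful to know whether unpenalized least squares over $\mathfrak L_c$ attains the same rates.

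## Appendix A. Proof of Theorem 4.1

Let $\mathfrak S(M)$ be the set of tensors having a Tucker decomposition, of any size, whose core and factor entries lie in $[-1,1]$ and include at most $M$ nonzeros in total.

**Lemma A.1.** *For an integer $M\ge1$ and $0<\eta\le1$, the set $\mathfrak S(M)$ has an $\eta$-net in $\|\cdot\|_\infty$ of log-cardinality $\lesssim M\log(MN/\eta)$.*

**Proof.** By deleting or adding zero columns, we may assume that each factor has $M$ columns. Round all parameters toward zero to multiples of $\eta/((d+1)M)$. An entry of the tensor is a sum of at most $M$ products of $d+1$ parameters, so it changes by at most $\eta$. A rounded decomposition is specified by $M$ pairs consisting of a position and a value. There are at most $M^d+dMN$ positions and $3(d+1)M/\eta$ values. ∎

We now prove the theorem. By scaling, assume $b=1$. Since $w(D)=0$ for $D>N$, assume $D\le2N$. If $w(D)\ge c\mu$, the set $\{0\}$ suffices. Hence assume
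$$w_i(D)<c\mu\qquad\text{for } i=0,\dots,d.\tag{6}$$
Since $\bar n_i\ge q_i$ and $\rho\ge\mu$, we have $w_i(D)=c\mu$ whenever $D\le q_i$. So (6) implies $D>q_i\ge1$ for all $i\in[d]$.

Fix $\mathcal X\in\mathfrak L_c$ and its representation (2). The entries of $\mathcal F$ lie in $[0,1]$.

*Step 1: sampling columns.* Let $P_i$ be the uniform law on $[r_i]$, and let $S=\{i\in[d]:D\le s_i\}$. For $i\in S$, let $\widehat P_i$ be the empirical law of $t_i=\lceil D/q_i\rceil$ draws from $P_i$, with all draws independent. For $i\notin S$, put $\widehat P_i=P_i$. We regard these laws as operators that average over $j_i$, and we define
$$\delta_i=\widehat P_i-P_i,\qquad\mathcal H_I=\prod_{i\in I}\delta_i\prod_{k\notin I}P_k\,\mathcal F,\qquad I\subseteq S.$$
Thus $\mathcal H_\emptyset=\mathcal X$.

For a function $g$ of $j_i$, we have $\mathbb E(\delta_ig)^2\le P_ig^2/t_i$. Apply this in each mode of $I$ to $g=\prod_{k\notin I}P_k\mathcal F$, evaluated at the entry $\mathbf x$. This function has mean $\mathcal X(\mathbf x)$. It takes values in $[0,\prod_{k\notin I}\bar{\mathbf u}_k(x_k)]$, where $\bar{\mathbf u}_k$ is the average of the columns $\mathbf u_{k,j}$. Therefore
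$$\mathbb E\,\mathcal H_I(\mathbf x)^2\le\mathcal X(\mathbf x)\prod_{k\notin I}\bar{\mathbf u}_k(x_k)\prod_{i\in I}\frac{q_i}{D}.$$
We average over $\mathbf x$ in two ways. First, $\bar{\mathbf u}_k\le1$ and the mean entry of $\mathcal X$ is at most $\mu$. Second, $\mathcal X\le c$, the entries of $\bar{\mathbf u}_k$ sum to at most $q_k$, and only $\bar n_i$ values of $x_i$ can contribute. This gives
$$\mathbb E\|\mathcal H_I\|^2\le\min\Big\{\mu\prod_{i\in I}\frac{q_i}D,\ \ c\rho\prod_{i\in I}\frac{\bar n_i}D\Big\}.\tag{7}$$

*Step 2: the terms that need correction.* Let
$$J=\{i\in S:\ \bar n_i\le D\text{ and }w_i(D)=\mu q_i\bar n_i/D^2\}.$$
We claim that $\mathbb E\|\mathcal H_I\|^2\le w(D)$ for every nonempty $I\subseteq S$ other than the singletons $\{i\}$ with $i\in J$.

Suppose first that $\bar n_i>D$ for some $i\in I$. Then $c\rho\bar n_i/D>c\mu$, so by (6),
$$w_i(D)=\min\{\rho q_i/D,\ \mu q_i\bar n_i/D^2\}\ge\mu q_i/D.$$
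The first bound in (7) proves the claim.

Otherwise $\bar n_i\le D$ throughout $I$. Choose $i\in I$ with the largest $q_i$. By (7), $\mathbb E\|\mathcal H_I\|^2\le\theta_i/D$. If $I=\{i\}$ and $i\notin J$, this equals $w_i(D)$ by (6). If $|I|\ge2$, then also $\mathbb E\|\mathcal H_I\|^2\le\mu q_i^2/D^2\le\mu q_i\bar n_i/D^2$, and the claim again follows from (6).

*Step 3: cancellation.* Put
$$\mathcal U=\prod_k\widehat P_k\,\mathcal F=\sum_{I\subseteq S}\mathcal H_I,\qquad\mathcal V_i=\prod_{k\ne i}\widehat P_k\,\delta_i\mathcal F=\sum_{I\ni i}\mathcal H_I\quad(i\in J).$$
Then
$$\mathcal U-\sum_{i\in J}\mathcal V_i-\mathcal X=\sum_{I\ne\emptyset}(1-|I\cap J|)\,\mathcal H_I.$$
The singletons in $J$ have coefficient zero. By Step 2, the expected squared norm of this difference is $\lesssim w(D)$.

*Step 4: thinning.* If $D>s_0$, put $\widetilde{\mathcal U}=\mathcal U$. Otherwise let $\widetilde{\mathcal U}$ be the average of $\mathcal F$ over $\lceil D\rceil$ conditionally independent draws from $\bigotimes_k\widehat P_k$. Each draw is marginally uniform, so in this case
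$$\mathbb E\|\widetilde{\mathcal U}-\mathcal U\|^2\le\mu/D=w_0(D),$$
where the equality uses (6).

For $i\in J$, let $\widetilde{\mathcal V}_i$ be the average of $\delta_i\mathcal F$ over $\lceil D/\bar n_i\rceil$ conditionally independent draws from $\bigotimes_{k\ne i}\widehat P_k$. Each draw is marginally uniform and independent of $\widehat P_i$. Hence
$$\mathbb E\|\widetilde{\mathcal V}_i-\mathcal V_i\|^2\le\frac{\bar n_i}D\cdot\frac{\mu}{t_i}\le\frac{\mu q_i\bar n_i}{D^2}=w_i(D).$$
It follows that $\mathcal Z=\widetilde{\mathcal U}-\sum_{i\in J}\widetilde{\mathcal V}_i$ satisfies $\mathbb E\|\mathcal Z-\mathcal X\|^2\lesssim w(D)$.

*Step 5: counting.* For fixed $(j_k)_{k\ne i}$, the tensor $\delta_i\mathcal F$ has rank at most one. Its factor in mode $k\ne i$ is $\mathbf u_{k,j_k}$. Its factor in mode $i$ has entries in $[-1,1]$ and at most $\bar n_i$ nonzeros. Thus $\mathcal Z$ has a Tucker decomposition with parameters in $[-1,1]$, made of the following parts.

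- The columns in the support of $\widehat P_i$. They have at most $2D$ nonzeros per mode in expectation, since $t_iq_i\le2D$ for $i\in S$ and $s_i<D$ otherwise.
- The new columns for $i\in J$. They have at most $\bar n_i\lceil D/\bar n_i\rceil\le2D$ nonzeros per mode.
- At most $2(d+1)D$ nonzero core entries.

By Markov's inequality, some outcome has both $\mathcal Z\in\mathfrak S(\lceil21dD\rceil)$ and $\|\mathcal Z-\mathcal X\|^2\lesssim w(D)$. Apply Lemma A.1 with $\eta=c/N$. Finally, replace each point of the net by a nearest point of the compact set $\mathfrak L_c$. This at most doubles its distance to any element of $\mathfrak L_c$. ∎

## Appendix B. Proof of Theorem 4.2

Let $\zeta=\mathcal Y-\mathcal X^*$ and $u=1/(16(\sigma^2+c^2))$. For $|t|\le2uc$ we have $\mathbb Ee^{t\zeta(\mathbf x)}\le e^{2\sigma^2t^2}$. This is immediate for Gaussian noise. For Laplace noise, the left side is $(1-\sigma^2t^2)^{-1}$ and $|\sigma t|\le1/16$. For Poisson observations, it is at most $\exp(c(e^t-1-t))$ and $|t|\le1/8$.

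Consequently, for $|z|\le c$,
$$\mathbb E\exp\big(u(2z\zeta(\mathbf x)-z^2)\big)\le e^{-uz^2/2}\le1-uz^2/4.$$
Put $L(\mathcal X)=\|\mathcal Y-\mathcal X^*\|_\Omega^2-\|\mathcal Y-\mathcal X\|_\Omega^2$. Multiplying over the independently sampled entries gives
$$\mathbb E\exp\big(uL(\mathcal X)+um\|\mathcal X-\mathcal X^*\|^2/4\big)\le1.$$
Summing over $\mathfrak N_D$ and applying Jensen's inequality, we obtain
$$\mathbb E\big[uL(\widehat{\mathcal X}_v)+um\|\widehat{\mathcal X}_v-\mathcal X^*\|^2/4\big]\le\log|\mathfrak N_D|.$$
Let $\mathcal X^0\in\mathfrak N_D$ be nearest to $\mathcal X^*$. Then $L(\widehat{\mathcal X}_v)\ge L(\mathcal X^0)$ and $\mathbb EL(\mathcal X^0)=-m\|\mathcal X^0-\mathcal X^*\|^2$. Therefore
$$\mathbb E\|\widehat{\mathcal X}_v-\mathcal X^*\|^2\le4\|\mathcal X^0-\mathcal X^*\|^2+64v\log|\mathfrak N_D|.$$
Since $vD=2\Phi(v)$, (5) gives $w(D)\le(d+1)vD$. Also $c^2/N^2\le v$. By Theorem 4.1, the right side is $\lesssim\ell vD=2\ell\,\Phi(v)$. ∎

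## Appendix C. Proof of Theorem 4.3

Scale so that $b=1$, and put $\mathcal E=\widehat{\mathcal X}_v-\mathcal X^*$. We first bound the error on $\Omega$. We then transfer it to all entries by a multiscale argument, in the spirit of the optimistic rates of Srebro et al. [16].

*Error on $\Omega$.* Let $\mathcal X^0$ and $\zeta$ be as in Appendix B, and put
$$W=\max_{\mathcal X\in\mathfrak N_D}\frac{\langle\zeta,\mathcal X-\mathcal X^0\rangle_\Omega}{\|\mathcal X-\mathcal X^0\|_\Omega},\qquad e_0=\|\mathcal X^0-\mathcal X^*\|_\Omega,$$
with $0/0=0$. The least squares property gives $\|\mathcal E\|_\Omega^2-e_0^2\le2W(\|\mathcal E\|_\Omega+e_0)$. Hence $\|\mathcal E\|_\Omega\le e_0+2W$.

The noise is symmetric. Given $\Omega$ and the absolute values of the noise, each ratio in $W$ is therefore sub-Gaussian with variance proxy $\max\zeta^2$. It follows that $\mathbb EW^2\lesssim\sigma^2\log^2N\,\log|\mathfrak N_D|$. Using Theorem 4.1, (5) and $D\le2(d+1)N$, we get
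$$\mathbb E\|\mathcal E\|_\Omega^2\lesssim m\,\Phi(v)\log^3N+1.\tag{8}$$

*Entrywise nets.* Let $1/N\le\gamma\le1$. Average $t=\lceil2\gamma^{-2}\log(8N)\rceil$ independent copies of $\mathcal F$ in (2). By Hoeffding's inequality, the average is within $\gamma/2$ of $\mathcal X$ in every entry with probability at least $3/4$. Its expected number of nonzero parameters is at most $t(1+dq)$. Markov's inequality and Lemma A.1 give a $\gamma$-net $\mathfrak M_\gamma$ of $\mathfrak L$ in $\|\cdot\|_\infty$ with
$$\log|\mathfrak M_\gamma|\lesssim q\gamma^{-2}\log^2N.$$

*Transfer.* For $\mathcal Z\in\mathfrak M_\gamma$, let $E_{\mathcal Z}$ be the set of indices where $|\mathcal Z-\mathcal X^*|>2\gamma$. Any fixed set $E$ satisfies $\mathbb E\exp(p|E|/2-|E\cap\Omega|)\le1$. Hence
$$\mathbb E\max_{\mathcal Z\in\mathfrak M_\gamma}\big(p|E_{\mathcal Z}|/2-|E_{\mathcal Z}\cap\Omega|\big)\le\log|\mathfrak M_\gamma|.$$
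If $\|\mathcal Z-\widehat{\mathcal X}_v\|_\infty\le\gamma$, then $\{|\mathcal E|>3\gamma\}\subseteq E_{\mathcal Z}\subseteq\{|\mathcal E|>\gamma\}$. Thus
$$p\,\mathbb E\,\#\{|\mathcal E|>3\gamma\}\le2\,\mathbb E\,\#\big(\Omega\cap\{|\mathcal E|>\gamma\}\big)+2\log|\mathfrak M_\gamma|.$$
Multiply by $\gamma^2$ and sum over the powers of two in $[1/N,1]$. For $|z|\le1$,
$$\sum_\gamma\gamma^2\mathbf 1\{|z|>\gamma\}\le\tfrac43z^2,\qquad z^2\le36\sum_\gamma\gamma^2\mathbf 1\{|z|>3\gamma\}+36N^{-2}.$$
We conclude that $m\,\mathbb E\|\mathcal E\|^2\lesssim\mathbb E\|\mathcal E\|_\Omega^2+q\log^3N$. Together with (8), this proves the theorem. ∎

## Appendix D. Proof of Theorem 5.1

A *cube of dimension $D$ and size $\omega$* is a linear map $\Psi$ from $\mathbb R^D$ to tensors such that
$$\Psi([0,1]^D)\subseteq\mathfrak L_c,\qquad\|\Psi\lambda\|^2\ge(\omega/D)|\lambda|^2\quad\text{for all }\lambda\in\mathbb R^D.$$

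**Lemma D.1.** *For Gaussian or Laplace noise, the existence of such a cube implies $\mathfrak R_c\gtrsim\min\{\omega,\sigma^2D/m\}$. The same holds for Poisson observations if every nonzero entry of $\Psi\mathbf 1_D$ is at least $2^{-d-1}c$.*

**Proof.** Write $\Psi=O\Sigma$, where $O$ is an isometry and $\Sigma\succeq\sqrt{\omega/D}\,I$ is symmetric. Put $h^2=\min\{\omega/(4D),\sigma^2/m\}$ and
$$\mathcal X_\xi=\Psi(\tfrac12\mathbf 1_D)+hO\xi=\Psi(\tfrac12\mathbf 1_D+h\Sigma^{-1}\xi).$$
Let $\xi$ be standard Gaussian conditioned on $\|h\Sigma^{-1}\xi\|_\infty\le1/2$, so that $\mathcal X_\xi\in\mathfrak L_c$. Before conditioning, each coordinate of $h\Sigma^{-1}\xi$ has standard deviation at most $1/2$. By Šidák's inequality, the conditioning event has probability at least $2^{-D}$. Conditioning only truncates the radius in each direction, so $\mathbb E|\xi|^2\le D$.

Let $P$ be the joint law of $\xi$ and data generated from $\mathcal X_\xi$. Let $Q$ be the joint law of $\xi$ and independent data generated from $\mathcal X_0$. Then
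$$K(P\|Q)\le mh^2\,\mathbb E|\xi|^2/(2\sigma^2)\le D/2.$$
Project any estimator orthogonally onto the affine space $\{\mathcal X_\xi:\xi\in\mathbb R^D\}$, obtaining $\mathcal X_{\widehat\xi}$. Let $E=\{|\widehat\xi-\xi|^2\le e^{-8}D\}$. The density of $\xi$ is at most $2^D(2\pi)^{-D/2}$, and a ball of squared radius $\epsilon D$ has volume at most $(2\pi e\epsilon)^{D/2}$. Hence $Q(E)\le(4e^{-7})^{D/2}$. By (3), $P(E)\le1/2$, so the risk is at least $e^{-8}h^2D/2$.

In the Poisson case, $\Psi$ has nonnegative coefficients, so $\mathcal X_\xi$ vanishes wherever $\mathcal X_0$ does. Elsewhere $\mathcal X_0\ge2^{-d-2}c$. The argument therefore applies with $2^{-d-3}c$ in place of $\sigma^2$. ∎

*Reduction to powers of four.* Round $r_i$ and $q_i$ down to powers of four. If the largest rank now exceeds the product of the others, lower it to that product. Put $s_i=q_ir_i$, and let $\bar n_i$ be the largest power of four not exceeding $\min\{n_i,s_i\}$. Recompute $b$, and lower $c$ to the nearest value of the form $4^{-j}b$ with $j\ge0$. These steps pass to a subclass and change $\Phi$ by at most a constant factor. For the geometric constructions, scale so that $b=1$. We have
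$$\max\{q_i,r_i\}\le\bar n_i\le q_ir_i,\qquad r_i\le\prod_{k\ne i}r_k.\tag{9}$$
All sizes and densities chosen below are integer powers of four.

*Hadamard designs.* For $g=4^j$, the matrix $H=(\mathbf 1_4\mathbf 1_4^\top-2I_4)^{\otimes j}$ is symmetric with entries $\pm1$. It satisfies $H^2=gI$ and $H\mathbf 1_g=\sqrt g\,\mathbf 1_g$. Therefore
$$G_g=(\mathbf 1_g\mathbf 1_g^\top+H)/2$$
is a symmetric zero-one matrix with row sums in $[g/2,g]$ and $G_g^2\succeq(g/4)I$.

For $J\subseteq[d]$, write $r_J$, $q_J$ and $\bar n_J$ for the products over $J$.

**Lemma D.2.** *Let $1\le1/\Pi\le T\le r_J$. There are divisors $t_k$ of $r_k$ with $\prod_{k\in J}t_k=T$, and zero-one matrices $B_k$ of size $n_k\times t_k$ with at most $q_k$ ones per column, such that $B=\bigotimes_{k\in J}B_k$ has row sums at most $T\Pi$ and*
$$B^\top B\succeq4^{-d}\min\{q_J,\Pi\bar n_J\}\,I.$$
*If $q_k=\bar n_k$ for all $k$, the nonzero row sums are at least $2^{-d}T\Pi$.*

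**Proof.** By (9), $1/r_k\le q_k/\bar n_k\le1$. So we can choose $\pi_k\in[1/r_k,1]$ with product $\Pi$, such that either all $\pi_k\le q_k/\bar n_k$ or all $\pi_k\ge q_k/\bar n_k$. Then the numbers $u_k=\min\{q_k,\pi_k\bar n_k\}\ge1$ have product $\min\{q_J,\Pi\bar n_J\}$.

Choose $t_k\in[1/\pi_k,r_k]$ with product $T$, and put $g_k=\max\{1,u_kt_k/\bar n_k\}$. Then $g_k\le\pi_kt_k\le t_k$ and $g_k\le u_k$. The matrix
$$B_k=I_{t_k/g_k}\otimes G_{g_k}\otimes\mathbf 1_{u_k/g_k}$$
has $t_ku_k/g_k\le\bar n_k$ rows, and we pad it with zero rows. Its column sums are at most $u_k$, its nonzero row sums lie in $[g_k/2,g_k]$, and $B_k^\top B_k\succeq(u_k/4)I$. If $q_k=\bar n_k$, then $g_k=\pi_kt_k$. Taking Kronecker products completes the proof. ∎

To use $B_k$ as a factor, repeat each of its columns $r_k/t_k$ times and repeat the core accordingly. The resulting factor has at most $s_k$ nonzeros, and the average in (2) becomes an average over $t_k$ columns.

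We now show that, for each $i\in\{0,\dots,d\}$ and $0<D\le s_i$, there is a cube of dimension at least $D$ and size $\gtrsim w_i(D)$. The function $w_i$ equals its maximum $c\mu$ at $D_i^*$, where
$$D_0^*=\min\{1/c,s_0\},\qquad D_i^*=\min\{q_i/c,\bar n_i\}\quad(i\in[d]).$$
Rounding $D$ up to a power of four loses at most a factor 16 in $w_i$. So we may assume that $D$ is a power of four in $[D_i^*,s_i]$.

*Case I: the core.* Apply Lemma D.2 with $J=[d]$, $\Pi=1/D_0^*$ and $T=D$. Put $\beta=c/\Pi\le1$ and take $\beta\lambda$ as the core, so that
$$\operatorname{vec}(\Psi\lambda)=\beta B\lambda/D.$$
For $\lambda\in[0,1]^D$ the entries are at most $\beta\Pi=c$. The cube has size
$$4^{-d}\beta^2\min\{\rho,\Pi\Delta\}/D.$$
If $c\ge1/s_0$, this is $4^{-d}\mu/D$. Otherwise $D=s_0$ and $\rho\ge\Delta/s_0$, so it is $4^{-d}c^2\Delta\ge4^{-d}c\mu$. In both cases the size is at least $4^{-d}w_0(D)$.

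*Case II: the $i$th factor.* Let $J=[d]\setminus\{i\}$, and put
$$n'=\min\{\bar n_i,D\},\qquad t=D/n',\qquad\alpha=q_i/n',\qquad y=c/\alpha,\qquad\vartheta=q_J/\bar n_J.$$
Since $n'\ge q_i$, we have $\alpha\le1$ and $t\le r_i\le r_J$. Let $\Pi^-$ and $\Pi^+$ be the smaller and the larger of $\vartheta$ and $1/t$. By (9), both lie in $[1/r_J,1]$. Let $z$ be the point of $[\Pi^-/t,\Pi^+]$ nearest to $y$, and put
$$\Pi=\max\{z,\Pi^-\},\qquad g=tz/\Pi\in[1,t],\qquad T=\max\{t,1/\Pi\},\qquad\beta=\min\{1,y/z\}.$$

Take $B$ from Lemma D.2. Let the mode-$i$ unfolding of the core be $\beta\Gamma$, where
$$\Gamma=I_{t/g}\otimes G_g\otimes\mathbf 1_{T/t}^\top\in\{0,1\}^{t\times T}.$$
The column sums of $\Gamma$ lie in $[g/2,g]$, and $\Gamma\Gamma^\top\succeq\frac{gT}{4t}I$.

The free parameter is a matrix $\Lambda\in[0,1]^{n'\times t}$, which has $D$ entries. Split the columns of $A_i$ into $t$ equal groups, one for each row of $\Gamma$. In row $x$, place $a_i\Lambda_{xl}$ in $s_i/D=\alpha r_i/t$ positions of group $l$, and put zeros elsewhere. This uses at most $s_i$ nonzeros. By (2), the first $n'$ rows of $(\Psi\Lambda)_{(i)}$ form the matrix
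$$\frac{\alpha\beta}{tT}\,\Lambda\Gamma B^\top,$$
and the other rows vanish. The entries are at most $\alpha\beta g\Pi/t=\alpha\beta z\le c$.

Since $\Pi^-\le\Pi\le\Pi^+$, we have $\min\{1,\Pi/\vartheta\}\min\{1,\Pi t\}=\Pi/\Pi^+$. Also $D\alpha=q_it$ and $1/T=\min\{1,\Pi t\}/t$. The cube therefore has size
$$\frac DN\Big(\frac{\alpha\beta}{tT}\Big)^2\frac{gT}{4t}\,4^{-d}q_J\min\{1,\Pi/\vartheta\}=4^{-d-1}\omega',\qquad\omega'=\frac{\rho\alpha\beta^2z}{t^2\Pi^+}.$$

It remains to check that $\omega'\ge w_i(D)$. If $D<\bar n_i$, then $D\ge q_i/c$. Hence $t=1$, $y\ge1$ and $\omega'=\rho q_i/D\ge w_i(D)$. If $D\ge\bar n_i$, then $t=D/\bar n_i$ and $\rho/\vartheta=\alpha\Delta$. Substitution gives
$$
\omega'=\begin{cases}
\rho q_i\bar n_i/D^2,& y\ge\Pi^+,\\[2pt]
\min\{c\rho\bar n_i/D,\ c\Delta q_i\bar n_i/D^2\},&\Pi^-/t\le y<\Pi^+,\\[2pt]
c^2\Delta,& y<\Pi^-/t.
\end{cases}
$$
Each value is at least $w_i(D)$, because $\mu=\min\{\rho,c\Delta\}$.

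*Conclusion.* Take $v=\sigma^2/m$ and $D=\Phi_i(v)/v\le s_i$. By (5), $w_i(D)\ge vD$. Lemma D.1 now gives $\mathfrak R_c\gtrsim\Phi_i(v)$ for every $i$, and hence $\mathfrak R_c\gtrsim\Phi(v)$.

Finally, suppose that $s_k=n_kr_k$ for all $k$. After rounding, $q_k=\bar n_k$. In Case II we then have $\alpha=\vartheta=\Pi^+=1$ and $y=c\le1$, so $\alpha\beta z=c$. In both cases, the lower bounds on the row sums of $B$ and the column sums of $\Gamma$ show that every nonzero entry of $\Psi\mathbf 1_D$ is at least $2^{-d-1}c$. The Poisson part of Lemma D.1 applies. ∎

## Appendix E. Proofs of Theorem 5.2 and Proposition 5.1

**Proof of Theorem 5.2.** Suppose that $q=q_1$. For any sets $E_k\subseteq[n_k]$ with $|E_k|\le q_k$, the tensor equal to $b$ on $E_1\times\cdots\times E_d$ and zero elsewhere lies in $\mathfrak L$. Indeed, take an all-ones core and let every column of $A_k$ be $a_k$ times the indicator of $E_k$.

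Fix $E_2,\dots,E_d$, with sizes that are powers of two, so that $L=\prod_{k\ge2}|E_k|$ satisfies
$$2^{-d}\min\{q_2\cdots q_d,\,1/p\}\le L\le1/p.$$
Let $E_1$ be a uniformly random subset of $[\lfloor q\rfloor]$. For each $x\le\lfloor q\rfloor$, the sample misses $\{x\}\times E_2\times\cdots\times E_d$ with probability $(1-p)^L\ge1/4$. On that event, the data are independent of whether $x\in E_1$. The conditional expected squared error on these $L$ entries is then at least $b^2L/4$. Hence
$$\mathfrak R_b\ge\frac{b^2\lfloor q\rfloor L}{16N}\gtrsim b^2\min\{\rho,\,q/m\}.\qquad∎$$

**Proof of Proposition 5.1.** Choose $i$ with $m\le n_ir_i/4$, and let $A_i^\lambda$ be the $i$th factor of $\mathcal X^\lambda$. Comparison with the zero factors gives
$$\lambda_i\|A_i^\lambda\|_0\le\|\mathcal Y\|_\Omega^2/(2\sigma^2).$$
The right side has mean $m(\sigma^2+b^2/4)/(2\sigma^2)\le\lambda_im$. So $\mathbb E\|A_i^\lambda\|_0\le m$.

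The mean entry of $\mathcal X^\lambda$ is at most $b\|A_i^\lambda\|_0/(n_ir_i)$, so its expectation is at most $b/4$. Every entry of $\mathcal X^*$ is $b/2$, and Jensen's inequality gives $\mathbb E\|\mathcal X^\lambda-\mathcal X^*\|^2\ge b^2/16$. ∎

## References

[1] X. Zhang and M. K. Ng. Noisy nonnegative Tucker decomposition with sparse factors and missing data. arXiv:2208.08287, 2022.

[2] A. Soni, S. Jain, J. Haupt, and S. Gonella. Noisy matrix completion under sparse factor models. *IEEE Trans. Inf. Theory*, 62, 2016.

[3] A. V. Sambasivan and J. Haupt. Minimax lower bounds for noisy matrix completion under sparse factor models. *IEEE Trans. Inf. Theory*, 64, 2018.

[4] M. Chen, M. Bai, Q. Wei, and Z. Wang. Group-sparse regularized CP decomposition for incomplete tensors with recovery error bounds. arXiv:2611.41103, 2026.

[5] D. Xia, M. Yuan, and C.-H. Zhang. Statistically optimal and computationally efficient low rank tensor completion from noisy entries. *Ann. Statist.*, 49, 2021.

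[6] N. Ghadermarzy, Y. Plan, and Ö. Yilmaz. Near-optimal sample complexity for convex tensor completion. *Inf. Inference*, 8, 2019.

[7] C. Bugg, C. Chen, and A. Aswani. Nonnegative tensor completion via integer optimization. In *Advances in Neural Information Processing Systems*, 2022.

[8] A. Rohde and A. B. Tsybakov. Estimation of high-dimensional low-rank matrices. *Ann. Statist.*, 39, 2011.

[9] S. Negahban and M. J. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *J. Mach. Learn. Res.*, 13, 2012.

[10] C. Lee and M. Wang. Statistical and computational rates in high rank tensor estimation. arXiv:2304.04043, 2023.

[11] S. Gerchinovitz, P. Ménard, and G. Stoltz. Fano's inequality for random variables. *Statist. Sci.*, 35, 2020.

[12] Z. Šidák. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62, 1967.

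[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.

[14] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.

[15] G. Blom. Some properties of incomplete U-statistics. *Biometrika*, 63, 1976.

[16] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *Advances in Neural Information Processing Systems*, 2010.
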